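# Sharp limits of robust variable selection in the varying coefficient partially nonlinear model with exponential link, Gaussian covariates and strong signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized quantile regression selects variables consistently in the varying coefficient partially nonlinear model (VCPNLM) when all dimensions are fixed. This paper determines how far selection consistency extends for the exponential link. The covariates in the link are Gaussian and independent of the remaining, nondegenerate covariates, and the standard deviation $\sigma$ of the index grows faster than $\log n$. There are at most $k\to\infty$ relevant variables among $p$, together with $q$ varying coefficients having bounded second derivatives, and $r$ adversarial outliers. Let $k/n\to\kappa$, $2q/n\to\nu$, $r/n\to\eta$ and $k\log p/(n\sigma)\to\lambda$, with $\kappa+2\eta+\nu<1$. For $b>0$, coefficients of size at least $e^{-b\sigma}$ are selected exactly by a trimmed best-subset quantile regression if

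$$\int_{\kappa+2\eta}^{1-\nu}\{\Phi^{-1}(1-t)-b\}_+\,dt>\lambda .$$

The errors need only a moment of some positive order. If the inequality is reversed, no procedure is uniformly consistent, even for independent errors with a known bounded density. In this regime up to $n/4$ varying coefficients do not move the threshold. We also obtain the minimax exponent of the estimation error.

**AMS 2000 subject classifications:** Primary 62F35; secondary 62C20, 62G08, 62J02.

**Keywords and phrases:** Varying coefficient partially nonlinear model, Quantile regression, Variable selection, Minimax lower bound, Breakdown point.

## 1. INTRODUCTION

The varying coefficient partially nonlinear model of Li and Mei [4] adds a known nonlinear function of one group of covariates to a varying coefficient regression on another group. With the exponential link it reads

$$Y=\exp(X^T\beta)+Z^T\alpha(U)+\varepsilon, \tag{1}$$

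where $X\in R^p$, $Z\in R^q$ and $U\in[0,1]$ are covariates, $\beta$ is a sparse vector, $\alpha(\cdot)$ is a vector of smooth functions and $\varepsilon$ is the error. Jiang et al. [1] studied robust estimation of the VCPNLM. Yang et al. [16] introduced a profile quantile regression and gave an oracle property for its adaptive LASSO version. Their theory treats a general link with bounded covariates and fixed $p$ and $q$. All of their simulations use (1) with Gaussian $X$, under errors as heavy-tailed as the Cauchy law.

That theory does not say how many candidate variables, varying coefficients and outliers can be tolerated, or how small a detectable coefficient can be. For the linear model, limits of exact selection were obtained by Wainwright [13] and Wang et al. [14]. Reeves et al. [6] found a sharp recovery threshold for binary coefficients, and Wu and Verdú [15] determined the measurement rates needed at vanishing noise. Scarlett and Cevher [8] gave bounds for general known observation channels, and Truong and Scarlett [11] treated phase retrieval. These results involve neither nuisance regressors nor adversarial outliers. For the exponential link, Lerasle and Roche [2] track the signal strength in unpenalized Poisson regression with Gaussian design, and Levien and GrandPre [3] study learning problems dominated by extreme observations. Breakdown in nonlinear regression was examined by Stromberg and Ruppert [10]. We know of no sharp selection threshold for model (1), even with $\alpha=0$ and no outliers.

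We find this threshold for Gaussian $X$, independent of $(Z,U)$, when the standard deviation $\sigma$ of $X^T\beta$ is much larger than $\log n$. This regime arises whenever the nonzero coefficients are of order one and their number is much larger than $\log^2n$.

The answer can be described as follows. Rank the observations by $X_i^T\beta$, and assign to each the value $(X_i^T\beta+\log\theta)_+$, where $\theta$ is the size of the smallest nonzero coefficient. Discard the $k+2r$ *highest* observations, to pay for $k$ unknown coefficients and $r$ outliers. Discard the $2q$ *lowest* observations, to pay for the varying coefficients. To first order, selection is possible exactly when the remaining values add up to more than $k\log p$.

The two parts of the model therefore have very different costs. Half of the observations have a negative index and no value, and they absorb up to $n/4$ varying coefficients of arbitrary magnitude. The nonlinearity also helps. For independent standard normal covariates, $k$ coefficients of size between 1 and 2, $p=e^{\sqrt k}$, fixed $q$ and no outliers, the critical sample size is about $6.34k$. The linear model with normal errors needs at least order $k^{3/2}/\log k$ observations [14].

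Section 2 defines the estimator and gives the minimax exponent of the estimation error. Section 3 gives the selection threshold, Section 4 evaluates it numerically, and Section 5 concludes. The Appendix contains the regularity conditions and the proofs.

## 2. A TRIMMED PROFILE QUANTILE REGRESSION

### 2.1 Estimation methodology

A sample of size $n$ is generated from (1). An adversary, who knows the sample and the parameters and may randomize, then replaces at most $r$ observations by arbitrary ones. The bound $r$ is known, and $r=0$ is allowed.

Let $\rho_\tau(t)=t\{\tau-I(t<0)\}$ for a fixed $\tau\in(0,1)$, and put $A_i=(Z_i^T,U_iZ_i^T)^T\in R^{2q}$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. Define

$$L(\beta')=\min_{a\in R^{2q}}\ \min_{G:\,\#G=n-r}\ \sum_{i\in G}\rho_\tau\{Y_i-\exp(X_i^T\beta')-A_i^Ta\}.$$

For $r=0$ this is the profiled criterion of [16] with an infinite bandwidth. The trimming is that of Neykov et al. [5]. Given a tuning parameter $M$, let

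$$\hat\beta\in\arg\min_{|\beta'|\le M}\{L(\beta')+M\|\beta'\|_0\}. \tag{2}$$

The results below hold for every minimizer.

### 2.2 Theoretical properties

Conditions (C1)–(C4) in the Appendix require that $X\sim N(0,\Sigma)$ be well conditioned and independent of a nondegenerate $(Z,U)$, that $\alpha''$ be bounded, and that $\varepsilon$ have a moment of some positive order. Condition (C5) is the asymptotic regime

$$k\to\infty,\quad \frac{\sigma}{\log n}\to\infty,\quad \frac kn\to\kappa,\quad \frac rn\to\eta,\quad \frac{2q}n\to\nu,\quad \frac{k\log p}{n\sigma}\to\lambda, \tag{3}$$

with $\kappa+2\eta+\nu<1$ and $\lambda<\infty$. Any of the four limits may be zero. With $|\beta|_\Sigma^2=\beta^T\Sigma\beta$, the parameter space is

$$\mathcal B=\{\beta\in R^p:\ \|\beta\|_0\le k,\ \sigma\le|\beta|_\Sigma\le2\sigma\}.$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$ and $z(t)=\Phi^{-1}(1-t)$. Define

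$$H(b)=\int_{\kappa+2\eta}^{1-\nu}\{z(t)-b\}_+dt=\int_b^\infty\big[\min\{\bar\Phi(x),1-\nu\}-\kappa-2\eta\big]_+dx, \tag{4}$$

and let $b^*=\inf\{b\in R:H(b)\le\lambda\}$, with $\inf\emptyset=\infty$. The function $H$ is continuous, and it is strictly decreasing wherever it is positive. Hence $b<b^*$ if and only if $H(b)>\lambda$. If $\lambda>0$, then $b^*$ is the unique root of $H(b)=\lambda$. If $\lambda=0$, then $b^*=z(\kappa+2\eta)$.

Throughout, "worst-case probability over $\mathcal B$" means the infimum over $\beta\in\mathcal B$, over $\alpha$ satisfying (C3), and over adversaries.

**Theorem 2.1.** *Suppose that* (C1)–(C5) *hold and that $M$ satisfies* (5) *below. If $0<b<b^*$, then the worst-case probability over $\mathcal B$ that $|\hat\beta-\beta|\le e^{-b\sigma}$ tends to one.*

The lower bounds also use (C6). It requires independent errors with a fixed bounded density, and $k\log p\gg n\log(n\sigma)$. The latter is automatic when $\lambda>0$.

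**Theorem 2.2.** *Suppose that* (C1)–(C6) *hold and $b>\max(b^*,0)$. For every estimator $\tilde\beta$, the worst-case probability over $\mathcal B$ that $|\tilde\beta-\beta|\le e^{-b\sigma}$ is at most $1/2+o(1)$. If $r=0$, it tends to zero.*

Thus, under these conditions and for $0<b^*<\infty$, the minimax error is $\exp[-\{b^*+o(1)\}\sigma]$.

### 2.3 Tuning parameter selection

The only requirement on $M$ is

$$\log M/\log(n\sigma)\to\infty,\qquad \log M/\sigma\to0. \tag{5}$$

For example, $M=\exp(\log^2n)$ works whenever $\log^3n\le\sigma\le n$. The estimator does not use $k$, $\Sigma$, the error law or the size of the smallest coefficient.

## 3. VARIABLE SELECTION THRESHOLD

Let $\mathcal B(\theta)$ consist of those $\beta\in\mathcal B$ whose nonzero entries are all at least $\theta$ in absolute value. In this section,

$$\sigma^{-1}\log(1/\theta)\to b\in[0,\infty).$$

Coefficients of constant size correspond to $b=0$.

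**Theorem 3.1.** *Suppose that* (C1)–(C5) *and* (5) *hold, and that $b<b^*$. Then the worst-case probability over $\mathcal B(\theta)$ of each of the following events tends to one:*

(i) *$\hat\beta$ and $\beta$ have the same support;*

(ii) *$|\hat\beta-\beta|\le e^{-b'\sigma}$, for any fixed $b'<z(\kappa+2\eta)$.*

The exponent in (ii) no longer depends on $p$. The next theorem shows that the condition $b<b^*$ cannot be improved.

**Theorem 3.2.** *Suppose that* (C1)–(C6) *hold, $\theta\le\sigma/\sqrt{k\|\Sigma\|}$ and $b>b^*$. For every selection procedure, the worst-case probability over $\mathcal B(\theta)$ of returning the support of $\beta$ is at most $1/2+o(1)$. If $r=0$, it tends to zero. This holds even when the laws of the covariates and errors are known and only responses are contaminated.*

**Corollary 3.1.** *Let $\Sigma=I_p$ and $\sigma=\sqrt k$. Let $\beta$ range over the vectors with exactly $k$ nonzero entries, all of absolute value in $[1,2]$. Assume* (C1)–(C6) *and* (5)*, and put*

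$$\Psi=\phi\big(z(\min\{1/2,1-\nu\})\big)-\phi\big(z(\kappa+2\eta)\big).$$

*If $\kappa+2\eta<1/2$ and $\Psi>\lambda$, then* (2) *is uniformly selection consistent. If $\kappa+2\eta>1/2$ or $\Psi<\lambda$, then no procedure is.*

**Remark 1.** In the setting of the corollary with $q,r=o(n)$, the critical sample size is $2k$ when $\log k\ll\log p\ll\sqrt k$. It is $\sqrt{2\pi k}\,\log p$ when $\log p\gg\sqrt k\gg\log\log p$. For $\nu\le1/2$, the critical fraction of outliers is

$$\eta^*=\tfrac12\Big[\bar\Phi\Big(\sqrt{-2\log(1-\sqrt{2\pi}\,\lambda)}\Big)-\kappa\Big]$$

whenever this is defined and positive. This optimal breakdown point never exceeds $1/4$.

**Remark 2.** For $b\ge0$, the value $H(b)$ is the same for all $\nu\le1/2$. The proof of Theorem 3.2, with $\alpha=0$ and the set $J$ there empty, gives the lower bound with $\nu=0$ for known $\alpha$. So when $q\le n/4$, knowing the varying coefficients would not improve the threshold. For $\nu>\Phi(b)$, the upper limit in (4) matters, and the lower bound then uses the fact that the levels and slopes of $\alpha$ are unrestricted.

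**Remark 3.** The threshold depends neither on $\tau$ nor on the error law, and all four error laws simulated in [16] are covered. In regime (3), errors of polynomial size are negligible, so the upper bounds do not even need the $\tau$-th error quantile to be zero. Protection against the outliers comes from the trimming.

## 4. NUMERICAL ILLUSTRATION

In the setting of Corollary 3.1, the critical value of $\log p/\sqrt k$ is $(n/k)\Psi$. Table 1 evaluates this formula; no simulation is involved.

*Table 1. Critical value of $\log p/\sqrt k$*

| Varying coefficients | Outliers | $n/k=4$ | $n/k=5$ | $n/k=10$ | $n/k=20$ |
|---|---|---|---|---|---|
| $q\le0.25n$ | none | 0.32 | 0.59 | 2.23 | 5.92 |
| $q=0.35n$ | none | 0.12 | 0.34 | 1.72 | 4.89 |
| $q\le0.25n$ | $r=0.05n$ | 0.11 | 0.26 | 1.19 | 3.32 |

In every column, five percent of outliers cost more than $2q=0.7n$ nuisance parameters.

## 5. CONCLUSION

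For the exponential VCPNLM with Gaussian covariates in regime (3), one trimmed normal integral gives the selection threshold, the minimax estimation exponent and the optimal breakdown point. The results do not cover $\sigma=O(\log n)$ or the boundary $b=b^*$. When $\lambda=0$, the lower bounds need the dimension condition in (C6). Estimator (2) requires a combinatorial search, and we do not know whether the adaptive LASSO or any polynomial-time method reaches the threshold.

## APPENDIX

The following conditions are used, with a constant $K$ that does not depend on $n$.

**(C1)** The covariate vectors $(X_i,Z_i,U_i)$ are i.i.d. The vector $X_i\sim N(0,\Sigma)$ is independent of $(Z_i,U_i)$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

**(C2)** Given $Z$, the variable $U\in[0,1]$ has a density bounded by $K$. Also $E|Z|^2\le n^K$, and $P(|Z^Tc|\le t)\le n^Kt$ for all unit vectors $c$ and all $t>0$.

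**(C3)** Each $\alpha_j$ is twice differentiable, with $|\alpha_j''|\le K$.

**(C4)** $E|\varepsilon_i|^{1/K}\le K$ for every $i$.

**(C5)** Regime (3) holds, with $k\le p$, $\kappa+2\eta+\nu<1$ and $\lambda<\infty$.

**(C6)** The errors are i.i.d., independent of the covariates, and have a fixed bounded density. Moreover, $k\log p/\{n\log(n\sigma)\}\to\infty$.

Condition (C2) holds, for example, if $U$ is uniform and independent of $Z$, and the entries of $Z$ are independent with uniformly bounded densities and second moments.

Put $N=n\sigma$ and $m=2q$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $n$ is taken large. By (5), for any fixed $c$ and $C$,

$$N^C\le M,\qquad M^C\le e^{c\sigma},\qquad M^{Cn}=e^{o(n\sigma)}.$$

All covariates below are those of the sample before contamination. Since $\log p\le CN$, Gaussian tail bounds and Markov's inequality show that, with probability tending to one,

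$$\max_{i,j}|X_{ij}|\le N,\qquad \max_i|A_i|\le N^C,\qquad \max_i|\varepsilon_i|\le N^C. \tag{6}$$

We need two lemmas. They use standard net and distance arguments for random matrices; see Rudelson and Vershynin [7].

**Lemma 1.** (i) *For each $\gamma\in(0,1)$ and each unit $a\in R^m$, $P(|A_i^Ta|\le t)\le C_\gamma n^Kt^\gamma$.*

(ii) *Fix $\omega\in(0,1)$ with $m'=m+\lceil\omega n\rceil\le n$. With probability tending to one, the following holds for all $a\ne0$: every index has $|A_i^Ta|\le M|a|$, and fewer than $m'$ indices have $|A_i^Ta|<|a|/M$.*

*Proof.* Write $A^Ta=s_1+Us_2$ with $s_l=Z^Ta_l$, and put $s=\max(|s_1|,|s_2|)$. The set $\{u\in[0,1]:|s_1+us_2|\le t\}$ has length at most $4t/s$. The probability in (i) is therefore at most $(4Kt)^\gamma Es^{-\gamma}$. One of $a_1,a_2$ has norm at least $2^{-1/2}$, so (C2) gives $Es^{-\gamma}\le C_\gamma n^K$.

For (ii), work on (6), which gives the upper bound. Take a net of the unit sphere with mesh $N^{-C}/M$ and at most $(3N^CM)^m$ points. If the second assertion fails, some net point $a$ has $|A_i^Ta|\le2/M$ for $m'$ indices. Apply (i) with $\gamma=1-\omega/2$, for which $\gamma m'-m\ge\omega n/2$. A union bound over net points and index sets gives probability at most $N^{Cn}M^{-\omega n/2}\to0$. ∎

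**Lemma 2.** *Let $Q$ be a square matrix of order at most $n$ with independent rows $Q_i$. Suppose that $P(|Q_i^Ta|\le t)\le N^{C_0}t^{1/2}$ for all $i$, all $t>0$ and all unit $a$. Then, with probability at least $1-1/n$, $Q$ is invertible and $\|Q^{-1}\|\le N^{2C_0+5}$.*

*Proof.* Condition on all rows but one, and take $a$ orthogonal to them. A union bound shows that, with probability at least $1-1/n$, each row is at distance at least $N^{-2C_0-4}$ from the span of the others. The norms of the columns of $Q^{-1}$ are the reciprocals of these distances. ∎

### Proof of Theorem 2.1

Since $H(b)>\lambda$, monotone convergence lets us fix $\omega>0$ such that

$$H_\omega:=\int_b^\infty\big[\min\{\bar\Phi(x),1-\nu\}-\kappa-2\eta-12\omega\big]_+dx>\lambda .$$

In particular, there is $x_0>b$ with

$$\min\{\bar\Phi(x_0),1-\nu\}>\kappa+2\eta+12\omega. \tag{7}$$

Put $n'=n-2r$, $m'=m+\lceil\omega n\rceil$, $v_i=X_i^T\beta$ and $W_i=v_i/|\beta|_\Sigma$. The $W_i$ are i.i.d. standard normal.

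Let $\mathcal E$ be the event that (6) and the conclusion of Lemma 1(ii) hold, and that the empirical frequency of the $W_i$ in every half-line is within $\omega$ of its normal probability. Then $P(\mathcal E)\to1$ uniformly in $\beta$. On $\mathcal E$, the frequency of any interval exceeds its probability by at most $2\omega$. Also $|v_i|\le M$, and $|X_i^Td|\le M|d|$ whenever $\|d\|_0\le2k$.

Call $\beta'$ a *competitor* if $\|\beta'\|_0\le k$, $|\beta'|\le M$, and there are $a\in R^m$ and a set $G$ of $n'$ indices such that

$$|e^{u_i}-e^{v_i}-A_i^Ta|\le M^2\quad(i\in G),\qquad\text{where }u_i=X_i^T\beta'. \tag{8}$$

*Step 1. On $\mathcal E$, $\hat\beta$ is a competitor.* Trim the contaminated observations and replace $\alpha(u)$ by $\alpha(0)+\alpha'(0)u$. By (C3) and (6), this gives $L(\beta)\le N^C<M$. Comparing $\hat\beta$ with $\beta$ in (2) yields

$$\|\hat\beta\|_0\le\|\beta\|_0,\qquad L(\hat\beta)\le(k+1)M. \tag{9}$$

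The observations retained by $\hat\beta$ include at least $n'$ uncontaminated ones. On these, its residuals are at most $(k+1)M/\min(\tau,1-\tau)$ in absolute value, and the residuals of the fit just constructed for $\beta$ are at most $N^C$. Subtraction gives (8).

*Step 2. A competitor has many large fitted values.* Work on $\mathcal E$, take a competitor, and let $x\ge b$.

Suppose first that $M|a|\le e^{\sigma x}/4$. By (8), each $i\in G$ with $W_i\ge x$ has $e^{u_i}\ge e^{\sigma x}/2$. There are at least $n\{\bar\Phi(x)-\omega\}-2r$ such indices.

Suppose instead that $M|a|>e^{\sigma x}/4$. Remove from $G$ the fewer than $m'$ indices with $|A_i^Ta|<|a|/M$. Remove also those with $|a|/(4M)\le e^{v_i}\le4M|a|$. The latter have $W_i$ in an interval of length $o(1)$, so there are at most $3\omega n$ of them. Each remaining index satisfies $|e^{v_i}+A_i^Ta|\ge3|a|/(4M)$, and hence $e^{u_i}>e^{\sigma x}/M^3$ by (8).

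Applying the two cases at the level $x+3\log M/\sigma$ shows that, for all $x\ge b$,

$$\#\{i\in G:u_i>\sigma x\}\ge n\big[\min\{\bar\Phi(x),1-\nu\}-2\eta-5\omega\big].$$

Let $u_{(1)}\ge\dots\ge u_{(n')}$ be the ordered values on $G$. By (7), $k<n'-m'$. Integrating the last bound gives

$$\sum_{j=k+1}^{n'-m'}(u_{(j)}-b\sigma)_+=\sigma\int_b^\infty\big[\min(\#\{i\in G:u_i>\sigma x\},\,n'-m')-k\big]_+dx\ \ge\ n\sigma H_\omega. \tag{10}$$

*Step 3. With probability tending to one, every competitor is within $e^{-b\sigma}$ of the line spanned by $\beta$.* As in [13], we take a union bound over supports. To a competitor violating the claim on $\mathcal E$, attach the following *record*:

- a set $S'$ of $k$ coordinates containing its support;
- a number $\delta=2^je^{-b\sigma}$, with $j\ge0$ an integer, such that its distance from the line lies in $[\delta,2\delta)$;
- the set $G$ and the labels $\ell_i=\lfloor u_i\rfloor$, $i\in G$.

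Since $\delta\le M$ and $|u_i|\le M^2$, there are at most $p^ke^{o(n\sigma)}$ records. By (10), we need only consider records whose decreasingly ordered labels satisfy

$$\sum_{j=k+1}^{n'-m'}(\ell_{(j)}-b\sigma)_+\ge n\sigma H_\omega-n>0. \tag{11}$$

Fix such a record, and order $G$ by decreasing label. Let $J$ be its last $m'$ indices, and put $T=\ell_{(k)}$. By (11), $T>b\sigma$, so $\delta e^T\ge1$.

Consider the vectors supported in $S'$, of norm at most $M$, whose distance from the line lies in $[\delta,2\delta)$. They are covered by at most $3M/\delta$ balls of radius $3\delta$. Since they lie in a $k$-dimensional space, a maximal $(e^{-T}/M)$-separated subset of them has cardinality at most

$$(3M/\delta)(7M\delta e^T)^k\le(\delta e^T)^ke^{o(n\sigma)}. \tag{12}$$

This net is nonrandom. Let $\beta^\circ$ be a net point within $e^{-T}/M$ of the competitor, and put $u_i^\circ=X_i^T\beta^\circ$. Then $|u_i^\circ-u_i|\le e^{-T}$.

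For $j\in J$ we have $u_j\le T+1$, so $|e^{u_j^\circ}-e^{u_j}|\le e^2$. Let $a^\circ$ be the least squares coefficient of $(e^{u_j^\circ}-e^{v_j})_{j\in J}$ on the rows $(A_j)_{j\in J}$. By (8) and Lemma 1(ii), $|a^\circ-a|\le2\sqrt nM^3$. It follows that, for $i\in G\setminus J$,

$$u_i\ge\ell_i,\qquad |e^{u_i}-e^{v_i}-A_i^Ta^\circ|\le M^5 .$$

These inequalities confine $u_i$ to an interval of length at most $2M^5e^{-\ell_i}$. Hence they confine $u_i^\circ$ to an interval of length at most $4M^5e^{-\min(\ell_i,T)}$. This interval is determined by the record, the $v_j$, the $A_j$ and $(u_j^\circ)_{j\in J}$.

Now fix the record and the net point, and condition on all $v_j$ and $A_j$, but not on $\mathcal E$. By (C1), the $u_i^\circ$ are independent normal variables with variance

$$\min_\mu|\beta^\circ-\mu\beta|_\Sigma^2\ge\delta^2/K.$$

Condition further on $(u_j^\circ)_{j\in J}$. The probability that all the remaining $u_i^\circ$ fall in their intervals is at most

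$$\prod_{j=1}^{n'-m'}\min\Big\{1,\frac{M^6}{\delta e^{\min(\ell_{(j)},T)}}\Big\}\le M^{6n}(\delta e^T)^{-k}\exp\Big\{-\sum_{j=k+1}^{n'-m'}(\ell_{(j)}-b\sigma)_+\Big\}.$$

The factor $(\delta e^T)^{-k}$ cancels the corresponding factor in (12). Summing over net points and records, and using (11), bounds the probability that $\mathcal E$ holds and the claim fails by

$$\exp[n\sigma\{\lambda-H_\omega+o(1)\}]\to0 .$$

*Step 4. On $\mathcal E$, a competitor close to the line is close to $\beta$.* Write $\beta'=\mu\beta+d$ with $|d|\le e^{-b\sigma}$. Then $\|d\|_0\le2k$, so $|u_i-\mu v_i|\le Me^{-b\sigma}$.

Suppose that $|\mu-1|\ge M^2e^{-b\sigma}$, and put $\zeta=\min(1,|\mu-1|)\in[e^{-b\sigma},1]$. If $|v_i|\ge1$, then $|\mu-1|/2\le|u_i-v_i|\le2M|\mu-1|$. For real $u$ and $v$, the quantity $|e^u-e^v|$ is within a factor two of $e^{\max(u,v)}\min(1,|u-v|)$. Therefore

$$\log|e^{u_i}-e^{v_i}|=\max(v_i,\mu v_i)+\log\zeta+O(\log M)\qquad\text{if }|v_i|\ge1, \tag{13}$$

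uniformly in $\mu$.

By (7), some $i\in G$ has $W_i\ge x_0$. At that index, (8) and (13) give $\log|a|\ge\sigma(x_0-b)/2$.

Next, at least $n'-m'-3\omega n>7\omega n$ indices in $G$ satisfy both $|v_i|\ge1$ and $|a|/M\le|A_i^Ta|\le M|a|$. For these indices, (8) and (13) give

$$\max(v_i,\mu v_i)=\log(|a|/\zeta)+O(\log M)=\{1+o(1)\}\log(|a|/\zeta).$$

The function $v\mapsto\max(v,\mu v)$ is a multiple of $v$ on each half-line. So the corresponding $W_i$ lie in at most two intervals of the form $\pm[y,\{1+o(1)\}y]$. Such intervals have normal probability $o(1)$, uniformly in $y>0$, and together they contain at most $5\omega n$ of the $W_i$. This is a contradiction.

Thus $|\mu-1|<M^2e^{-b\sigma}$. With probability tending to one, every competitor therefore satisfies $|\beta'-\beta|\le M^4e^{-b\sigma}$. All bounds are uniform in $\beta$, $\alpha$ and the adversary. Running the argument with a slightly larger exponent, still below $b^*$, removes the factor $M^4$. ∎

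### Proof of Theorem 2.2

Choose $b_1$ with $\max(b^*,0)<b_1<b$, and set $\theta=e^{-b_1\sigma}$. If $\beta\in\mathcal B(\theta)$ and $|\tilde\beta-\beta|\le e^{-b\sigma}$, then thresholding $\tilde\beta$ at $\theta/2$ recovers the support. The result follows from Theorem 3.2, which is proved independently below. ∎

### Proof of Theorem 3.1

Apply Theorem 2.1 with an exponent in $(b,b^*)$. With probability tending to one, $|\hat\beta-\beta|<\theta$, so the support of $\hat\beta$ contains that of $\beta$. By (9), the supports are equal. This proves (i).

On this event, $\hat\beta$ is a competitor supported in one nonrandom set of $k$ coordinates. For such competitors, the factor $p^k$ is absent from Step 3. Steps 2–4 then apply to every $b'>0$ with $H(b')>0$, that is, with $b'<z(\kappa+2\eta)$. This proves (ii). ∎

### Proof of Theorem 3.2

Steps 1–4 compare the volume available to the data with the volume that each support must occupy, in the manner of the strong converses of information theory [12]. Step 5 is a Bayesian form of the argument behind the Singleton bound [9].

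*Step 1. The prior.* Let $S$ be uniform among the $(k-1)$-subsets of $\{2,\dots,p\}$. By (C6), $\log p/\log n\to\infty$, so the number of subsets is $p^{k\{1-o(1)\}}$.

Let $e_1$ be the first coordinate vector and $1_S$ the indicator vector of $S$. The assumption on $\theta$ gives $|\theta e_1+\theta1_S|_\Sigma\le\sigma$. Hence there is a smallest $t_S\ge\theta$ with $|t_Se_1+\theta1_S|_\Sigma=\sigma$. Put

$$\beta_S=(1+n^{-1})(t_Se_1+\theta1_S),\qquad \beta=\beta_S+\theta N^{-D}\xi,$$

where $\xi$ is uniform on $[0,1]^S$ and zero elsewhere, and $D$ is a large constant chosen in Step 4. Then $\beta\in\mathcal B(\theta)$, with support $\{1\}\cup S$. With $\beta_*=(1+n^{-1})\sigma e_1/|e_1|_\Sigma$, the triangle inequality gives

$$\sum_j|\beta_j-\beta_{*j}|\le Ck\theta. \tag{14}$$

Take $\alpha$ linear, so that $Z_i^T\alpha(U_i)=A_i^Ta$. Let $a$ be independent of $\beta$ and uniform on $[0,\Lambda]^m$, where $\Lambda=e^{2N}$.

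*Step 2. An experiment with erasures.* Put

$$v_i=X_i^T\beta_S,\qquad \ell_i=\lfloor v_i\rfloor,\qquad w_i=\max(1,\theta e^{\ell_i}).$$

Order the indices by decreasing $\ell_i$, breaking ties by index. Let $O$ be the first $2r$ indices, $I_0$ the next $k-1$, and $J$ the last $m$. Let $R$ be the complement of $O\cup J$. Put $I=\{i\in I_0:w_i>1\}$, and let $F$ consist of the first $\#I$ elements of $S$. Subscripts by index sets denote subvectors and submatrices.

Give an observer all the covariates, the label vector $\ell$, and the uncontaminated responses outside $O$. Denote this information by $\mathcal O$. We will prove that every rule $\hat S$ based on $\mathcal O$, randomized or not, satisfies

$$P(\hat S=S)\to0. \tag{15}$$

Call the pair formed by $S$ and the covariates *regular* if the first two bounds in (6) hold, $\max_i|\ell_i|\le N$, and

$$\|A_J^{-1}\|\le N^C,\qquad \|X_{I,F}^{-1}\|\le N^C, \tag{16}$$

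$$\min_{i\in I_0}\ell_i-\max_{j\in J}\ell_j\ge c\sigma,\qquad \sum_{i\in R\setminus I}\log w_i\le(1-c)k\log p. \tag{17}$$

Conditions involving an empty matrix are omitted. For suitable constants not depending on $D$, regularity has probability tending to one, as we now check. The bound on the labels follows from Gaussian tails.

The set $J$ is independent of the $A_i$, so Lemmas 1(i) and 2 give the first bound in (16). Given $S$ and $(v_i)$, the sets $I$ and $F$ are fixed, and the rows of $X_{I,F}$ are independent Gaussian vectors. For a unit vector $d$ supported in $F$, the conditional variance of $X_i^Td$ is at least

$$K^{-1}\min_\mu|d-\mu\beta_S|^2\ge K^{-1}\beta_{S,1}^2/|\beta_S|^2\ge1/(Kk).$$

Here we used that $d_1=0$ and that the first entry of $\beta_S$ is its largest. Lemma 2 gives the second bound in (16).

The variables $v_i/\{(1+n^{-1})\sigma\}$ are i.i.d. standard normal. The first bound in (17) follows from $\kappa+2\eta<1-\nu$ and the convergence of sample quantiles. For the second, note that $w_i=1$ on $I_0\setminus I$, so only the ranks $2r+k,\dots,n-m$ contribute.

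- If $\lambda>0$, the $L^1$ convergence of the empirical quantile function shows that the sum divided by $n\sigma$ converges in probability to $H(b)<\lambda$.
- If $\lambda=0$, then $b>z(\kappa+2\eta)$, and the sum is zero with probability tending to one.

*Step 3. The data lie in a common box.* Fix the covariates and a label vector $\ell$. This fixes $O$, $I$, $J$, $R$ and the $w_i$. Let $\mathcal S_\ell$ be the collection of sets $S$ that are regular and produce these labels, and suppose it is nonempty. Replace the observed responses by $(\tilde Y,Y_J)$, where

$$\tilde Y=Y_R-A_RA_J^{-1}Y_J .$$

This transformation is one-to-one, and $\tilde Y$ does not involve $a$.

For $S\in\mathcal S_\ell$ we have $|X_i^T\beta-v_i|\le N^{3-D}\le1$. By (14), $|X_i^T(\beta-\beta_*)|\le N^2\theta$. Define $y_i^0=\exp(X_i^T\beta_*)$ if $\theta\le N^{-2}$, and $y_i^0=0$ otherwise. In both cases,

$$|\exp(X_i^T\beta)-y_i^0|\le N^Cw_i,$$

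and $y^0$ does not depend on $S$. Moreover, $1\le w_j\le w_i\le\Lambda$ for $j\in J$ and $i\in R$. Consequently, when the errors satisfy (6), the vector $(\tilde Y,Y_J)$ lies in a box that is the same for all $S\in\mathcal S_\ell$ and has volume at most

$$N^{Cn}\Lambda^m\prod_{i\in R}w_i. \tag{18}$$

*Step 4. Each support gives a diffuse law.* We claim that, given the covariates and $S\in\mathcal S_\ell$, the density of $(\tilde Y,Y_J)$ is at most

$$N^{Cn}\Lambda^{-m}\prod_{i\in I}w_i^{-1}. \tag{19}$$

It suffices to prove this conditionally on $\varepsilon_{I\cup J}$ and on the entries of $\xi$ outside $F$. Then $\tilde Y_I$ is a function of $\xi_F$ alone. Its derivative is

$$\theta N^{-D}\,\mathrm{diag}(e^{v_i})_{i\in I}\,(X_{I,F}+\Gamma),$$

where

$$\Gamma=\mathrm{diag}(e^{X_i^T\beta-v_i}-1)_{i\in I}\,X_{I,F}-\mathrm{diag}(e^{-v_i})_{i\in I}\,A_IA_J^{-1}\,\mathrm{diag}(e^{X_j^T\beta})_{j\in J}\,X_{J,F}.$$

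By regularity, $\|\Gamma\|\le N^{C-D}+N^Ce^{-c\sigma}$, with constants not depending on $D$. Choose $D$ so that $\|\Gamma\|\,\|X_{I,F}^{-1}\|\le1/2$ throughout the cube.

The cube is convex and the diagonal factor does not depend on $\xi$. Integrating the derivative along segments therefore shows that $\xi_F\mapsto\tilde Y_I$ is injective. Its Jacobian has absolute value at least $N^{-Cn}\prod_{i\in I}w_i$. Hence the density of $\tilde Y_I$ is at most $N^{Cn}\prod_{i\in I}w_i^{-1}$.

Given $\xi$, the vector $\tilde Y_{R\setminus I}$ is a translate of $\varepsilon_{R\setminus I}$, with density at most $C^n$. Given $\xi$ and all the errors, $Y_J$ is a translate of $A_Ja$, with density at most $\Lambda^{-m}/|\det A_J|\le N^{Cn}\Lambda^{-m}$. Multiplying the three bounds proves (19).

For fixed covariates, labels and auxiliary randomness, the decision regions $\{\hat S=S\}$ are disjoint. By (17)–(19),

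$$\sum_{S\in\mathcal S_\ell}P\{\hat S=S\text{ and (6) holds}\mid S,\text{ covariates}\}\le N^{Cn}\prod_{i\in R\setminus I}w_i\le N^{Cn}p^{(1-c)k}.$$

Sum over the at most $(2N+1)^n$ label vectors, and average over $S$ and the covariates. This gives

$$P(\hat S=S)\le o(1)+N^{Cn}p^{-k\{c-o(1)\}},$$

which tends to zero by (C6). This proves (15). If $r=0$, then $\mathcal O$ contains the whole sample, and the theorem follows.

*Step 5. Outliers.* Let $(S',\beta',\alpha',Y')$ be a conditionally independent copy of $(S,\beta,\alpha,Y)$ given $\mathcal O$. Then $Y'$ agrees with $Y$ outside $O$. Since $S'$ is a randomized rule based on $\mathcal O$, (15) gives $P(S'=S)\to0$.

Form $Y^\dagger$ by using $Y$ on the first $r$ indices of $O$, $Y'$ on the other $r$, and the common values elsewhere. It differs from each of $Y$ and $Y'$ in at most $r$ places. Its conditional law given $(\beta,\alpha,Y)$ and the covariates therefore defines an admissible adversary. So does its conditional law given $(\beta',\alpha',Y')$ and the covariates.

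Apply any selection procedure to $Y^\dagger$ and the covariates. It can return both $\{1\}\cup S$ and $\{1\}\cup S'$ only if $S=S'$. Its average success probabilities against the two adversaries thus sum to at most $1+o(1)$. One of them, and hence the worst-case probability, is at most $1/2+o(1)$. ∎

### Proof of Corollary 3.1

The class in question is contained in $\mathcal B(1)$. For $\Sigma=I_p$, $\sigma=\sqrt k$ and $\theta=1$, the prior above has $t_S=1$ and is supported on this class. Both Theorem 3.1 and the proof of Theorem 3.2 therefore apply with $b=0$.

Since the derivative of $\phi(z(t))$ is $z(t)$, we have $H(0)=\Psi$ when $\kappa+2\eta\le1/2$. In that case, $\Psi>\lambda$ implies $b^*>0$, and $\Psi<\lambda$ implies $b^*<0$. If $\kappa+2\eta>1/2$, then $b^*\le z(\kappa+2\eta)<0$. ∎
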